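# The Minibatch Bias of Wasserstein Barycenters in a Smooth Deformation Model: Sharp Exponents in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input measures are large, Fisher–Rao mirror descent for the Wasserstein barycenter is run on fresh batches of $m$ sample points. It then minimizes an expected squared distance to random point clouds, and the minimizer is biased. An $m$-point cloud cannot approximate a bounded density to better than order $m^{-1/d}$ in $W_2$, and in dimension one the bias is no smaller. We show that it is polynomially smaller in every dimension $d\ge2$.

We assume that the barycenter has a smooth positive density on a smooth convex body, and that the inputs are its images under gradients of smooth, uniformly convex functions. Every minimizer of the minibatch objective then lies at $W_2$ distance $m^{-3/4+o(1)}$ from the true barycenter when $d=2$, and $m^{-1/2+o(1)}$ when $d=3$, with matching upper and lower bounds. For $d\ge4$ the distance lies between $m^{-3/(2d)-o(1)}$ and $m^{-(d+3)/(d^2+d)+o(1)}$. In the same model, the $L^2$ bias of the empirical semi-discrete transport map is $m^{-3/(2d)+o(1)}$ for every $d\ge2$.

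## 1 Introduction

The Wasserstein barycenter (Agueh and Carlier, 2011) is the standard notion of a mean for distribution-valued data. Xu, Zhu and Chen (2026) compute it with FRBary, a mirror descent method whose iterates are densities even when the inputs are point clouds. Their guarantees concern fixed inputs. In their color averaging experiment, however, each input has millions of points, and the algorithm receives a new sample of 1024 points at every iteration. Resampling of this kind changes the objective (Bellemare et al., 2017; Fatras et al., 2020), so its error does not disappear as the number of iterations grows.

The same error appears in statistics when many subjects are each observed through only $m$ samples. On the line it is well understood (Bigot et al., 2018; Peng et al., 2026). The barycenter of any number of uniformly weighted $m$-point clouds again has at most $m$ atoms, so averaging cannot improve the order of resolution.

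In higher dimensions, the available bounds for resampled or empirical inputs pass through the distance between a measure and its empirical version (Heinemann et al., 2022; Carlier et al., 2024). Such bounds cannot fall below $m^{-1/d}$. They leave open whether averaging many clouds recovers detail that no single cloud can represent.

### 1.1 Our Contribution

We answer this question in the smooth deformation model of Assumption 2.1.

- **The bias is below the resolution of a batch.** For every $d\ge2$, all minimizers of the minibatch objective are polynomially closer to the true barycenter than any $m$-point measure.

- **The exponent is sharp for $d=2,3$.** The bias in $W_2$ is $m^{-3/4+o(1)}$ and $m^{-1/2+o(1)}$, where the stability argument gives $m^{-1/2+o(1)}$ and $m^{-1/3+o(1)}$. The same bounds hold for the averaged output of minibatch FRBary after polynomially many iterations, and for exact barycenters of polynomially many clouds.

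- **The bias of the semi-discrete map has a sharp exponent for all $d\ge2$.** Its $L^2$ norm is $m^{-3/(2d)+o(1)}$, although each realization has error at least of order $m^{-1/d}$.

There are three limitations. The barycenter bounds do not match for $d\ge4$. For several inputs, smoothness of the barycenter and its transport maps is assumed. Finally, the results measure bias at a given batch size, and are not rates in the total number of samples.

**Notations.** $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment. We write $|\cdot|$ for the Euclidean norm, and for the volume of a set or the area of an interface. $B(x,r)$ is an open ball, and $\partial_rP$ is the set of points within distance $r$ of $\partial P$. With $\langle k\rangle=(1+|k|^2)^{1/2}$, we put $\|f\|_{H^s}^2=\int\langle k\rangle^{2s}|\widehat f(k)|^2dk$. For a signed measure $\tau$ of total mass zero on $\Omega$, $\|\tau\|_{-1}$ is the supremum of $\int f\,d\tau$ over smooth $f$ with $\|\nabla f\|_{L^2(\Omega)}\le1$.

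## 2 Preliminaries

**Semi-discrete optimal transport.** The optimal map from a density to $m^{-1}\sum_j\delta_{Z_j}$ is the gradient of a Brenier potential $u=\max_ja_j$, where $a_j$ is affine with slope $Z_j$. For distinct $Z_j$, each Laguerre cell $L_j=\{u=a_j\}$ is convex and has mass $1/m$.

**Wasserstein barycenter.** For positive weights $w_i$ with sum one, a barycenter of $\mu_1,\dots,\mu_n$ minimizes $\mathcal E(\lambda)=\sum_i\frac{w_i}2W_2^2(\lambda,\mu_i)$. We use a smooth version of the usual deformation model; see Zemel and Panaretos (2019).

**Assumption 2.1.** Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a convex body with smooth boundary. The probability measure $\lambda^\star$ on $\Omega$ has a density $\rho$ that is smooth and positive up to the boundary. The inputs are $\mu_i=(\nabla U_i)_\#\lambda^\star$, where $U_i\in C^4(\mathbb R^d)$ and, for some $\alpha>0$,
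$$\alpha\,\mathrm{Id}\preceq\nabla^2U_i\preceq\alpha^{-1}\mathrm{Id},\qquad|\nabla^3U_i|,|\nabla^4U_i|\le\alpha^{-1},\qquad\sum_iw_iU_i(x)=\tfrac12|x|^2 .$$

Then $\lambda^\star$ is the unique barycenter, by (3) below. For $n=1$, the assumption only asks that the input have a smooth positive density on a smooth convex body.

**Results used from the literature.** Besides standard Sobolev and elliptic estimates, we use the following facts.

**(F1)** If $\widehat\lambda$ is the empirical measure of $m$ independent samples from $\lambda^\star$, then for every $K$ there is $C$ with $\mathbb P\big(W_\infty(\widehat\lambda,\lambda^\star)>Cm^{-1/d}\log m\big)\le Cm^{-K}$ (García Trillos and Slepčev, 2015).

**(F2)** A convex Alexandrov solution of $\det\nabla^2u=1$ on $\mathbb R^d$ is a quadratic polynomial. This is the Jörgens–Calabi–Pogorelov theorem; see Figalli (2017). It applies to any convex function whose gradient preserves Lebesgue measure.

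**(F3)** If $\nu,\nu'$ are probability measures on $\Omega$ and $\nu$ has density at least $a>0$ there, then $W_2(\nu,\nu')\le2a^{-1/2}\|\nu-\nu'\|_{-1}$ (Peyre, 2018).

**(F4)** Near a configuration with distinct slopes and cells of positive mass, the $\lambda^\star$-masses of the Laguerre cells are $C^1$ in the slopes and offsets. Their derivatives are integrals of $\rho$ times the normal velocity over the interfaces. The optimal offsets, modulo a common constant, are $C^1$ in the slopes (Kitagawa et al., 2019; de Gournay et al., 2019).

**(F5)** For smooth $f$ on $\mathbb R^d$, $|f(x)-f(y)|\le C|x-y|\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(y)\big)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator (Bojarski and Hajłasz, 1993).

## 3 Minibatch Mirror Descent for Wasserstein Barycenter

Let $\widehat\mu_i$ be the empirical measure of $m$ independent samples from $\mu_i$. The minibatch objective and its optimality gap are
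$$\mathcal E_m(\lambda)=\sum_i\frac{w_i}2\,\mathbb E\,W_2^2(\lambda,\widehat\mu_i),\qquad\Delta(\lambda)=\mathcal E_m(\lambda)-\inf_{\mathcal P_2}\mathcal E_m .$$
Projection onto the convex hull of the input supports does not increase $\mathcal E_m$, so minimizers exist. They are the population barycenters of the random point clouds. Algorithm 1 is the update of Xu, Zhu and Chen (2026), with resampling and an averaged output.

**Algorithm 1** (minibatch FRBary).

*Input:* a ball $\mathcal D$ containing all input supports in its interior, a batch size $m$, and a number of iterations $T\ge2$.

1. Let $\lambda^0$ be uniform on $\mathcal D$, and set $\eta=T^{-1/2}$.
2. For $k=0,\dots,T-1$, draw new batches $\widehat\mu_i^k$. Compute the semi-discrete Kantorovich potentials $\phi_i^k$ from $\lambda^k$ to $\widehat\mu_i^k$, and set $\lambda^{k+1}\propto\exp\big(-\eta\sum_iw_i\phi_i^k\big)\lambda^k$.
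3. Return $\lambda^{\rm out}=T^{-1}\sum_{k<T}\lambda^k$.

**Relation to minibatch optimal transport.** Boïté et al. (2026) study the expected optimal plan between two batches. Jeon (2026) obtains sharp asymptotics for that plan in the semi-discrete case. There the two population marginals are given. Here one marginal is the optimization variable, and the difficulty is to show that it does not concentrate at the scale of the interpoint distance.

**Comparison with barycenter estimation.** Carlier et al. (2024) prove Hölder stability of barycenters under much weaker assumptions than ours. Li, Zhu and Chen (2026) smooth the empirical measures before averaging them. The objective $\mathcal E_m$ contains no smoothing or regularization. Under Assumption 2.1, the direct stability argument bounds the bias of its minimizers by $m^{-1/d+o(1)}$.

## 4 Convergence Analysis

Define
$$\gamma_d=\frac1d\Big(1+\min\Big\{\frac12,\frac2{d+1}\Big\}\Big).$$
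Thus $\gamma_2=3/4$, $\gamma_3=1/2$, and $\gamma_d>1/d$ for all $d\ge2$. All proofs are given in Appendix A.

**Theorem 4.1.** *Under Assumption 2.1, for every $\varepsilon>0$ there is $m_0=m_0(\varepsilon,\Omega,\rho,\alpha)$ with the following property. If $m\ge m_0$ and $\lambda\in\mathcal P_2$ satisfies $\Delta(\lambda)\le m^{-4/d}$, then*
$$m^{-\frac3{2d}-\varepsilon}\le W_2(\lambda,\lambda^\star)\le m^{-\gamma_d+\varepsilon}.\tag{1}$$
*In particular, for $d\in\{2,3\}$, every minimizer $\lambda_m$ of $\mathcal E_m$ satisfies*
$$W_2(\lambda_m,\lambda^\star)=m^{-\frac3{2d}+o(1)},\qquad\mathcal E(\lambda_m)-\mathcal E(\lambda^\star)=m^{-\frac3d+o(1)}.$$

The threshold $m_0$ does not depend on the number of inputs or their weights. The condition $d\ge2$ is necessary for any improvement on $m^{-1/d}$. For $d=1$, the quantile function of the minimizer is an average of step functions with the same $m$ steps. Its distance from $\lambda^\star$ is therefore at least of order $1/m$.

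The exponent $3/(2d)$ comes from the boundary. In a layer of width about $m^{-1/d}$, the average transport map points inward by about $m^{-1/d}$. The next theorem shows that this layer determines the exponent of the map's bias in every dimension.

**Theorem 4.2.** *Under Assumption 2.1, let $\widehat T_i$ be the optimal map from $\lambda^\star$ to $\widehat\mu_i$. Then*
$$\|\mathbb E\widehat T_i-\nabla U_i\|_{L^2(\lambda^\star)}=m^{-\frac3{2d}+o(1)}.$$

For comparison, the root mean squared error of this plug-in map is $m^{-1/d+o(1)}$; see Manole et al. (2024).

**Corollary 4.3.** *Under Assumption 2.1 and for $m\ge m_0$, the following hold, with $C$ independent of $m$ and $T$.*

1. *The output of Algorithm 1 satisfies (1) with probability at least $1-Cm^{4/d}T^{-1/2}\log T$.*
2. *Draw $T\ge m^9$ independent $m$-point clouds, each from input $i$ with probability $w_i$. With probability at least $1-Ce^{-m}$, every equally weighted barycenter of these clouds satisfies (1).*

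The upper bound in Theorem 4.1 rests on three observations. A flow preserving $\lambda^\star$ preserves the law of a batch, so small deformations of a minimizer are almost minimizers. Convexity under mixtures then forces the minimizer to give almost the same mass to all nearby translates of a Laguerre cell. Finally, a close pair of sample points creates a cell facet that can be rotated almost independently of the other facets. This supplies enough cell shapes to detect every frequency.

Comparing two opposite deformations is a device from Mermin–Wagner arguments (Fröhlich and Pfister, 1981). Recovering a measure from the masses of translated sets is the Pompeiu problem (Brown et al., 1973). Our quantitative version uses the Fourier method of discrepancy theory (Beck, 1987; Brandolini et al., 1997). Lemma A.1 is a large-scale regularity estimate in the spirit of Goldman et al. (2021), proved by the scaling method of Simon (1997).

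## 5 Conclusion

In a smooth deformation model with $d\ge2$, the barycenter of random point clouds is polynomially more accurate than any one cloud can be. We determined the exponent in two and three dimensions and transferred it to minibatch Fisher–Rao mirror descent. The exact exponent for $d\ge4$ and the smallest sufficient number of batches remain open.

## A Technical Details

**Conventions.** Fix a small $\varepsilon>0$, take $m$ large, and set
$$h=m^{-1/d},\quad M=m^\varepsilon,\quad\ell=Mh,\quad\ell_1=M^2h,\quad\ell_2=M^3h,\quad\sigma=\tfrac{d+1}2 .$$
Multiplicative constants $C,c_0>0$ depend only on $\varepsilon,\Omega,\rho,\alpha$. A constant $C$ in an exponent depends only on $d$. We write $A\lesssim B$ for $A\le M^CB$. Only finitely many exponents occur, so we may take $\varepsilon$ small enough that every such $M^C$ is at most $h^{-1/4}$. It suffices to prove the theorems up to these factors.

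**A change of cost.** A *batch* consists of an index $I\sim w$ and independent points $Y_1,\dots,Y_m\sim\lambda^\star$, independent of $I$. Put $U=U_I$, $Z_j=\nabla U(Y_j)$, $\widehat\lambda=m^{-1}\sum_j\delta_{Y_j}$ and
$$c(x,y)=U(x)-U(y)-\nabla U(y)\cdot(x-y),\qquad\tfrac\alpha2|x-y|^2\le c(x,y)\le\tfrac1{2\alpha}|x-y|^2 .$$
The difference $\frac12|x-\nabla U(y)|^2-c(x,y)$ is $\frac12|x|^2-U(x)$ plus a function of $y$. Since $\mathbb EU(x)=\frac12|x|^2$, the optimal transport cost $\mathcal T_c$ satisfies
$$\mathcal E_m(\lambda)-\mathcal E(\lambda^\star)=G(\lambda):=\mathbb E\,\mathcal T_c(\lambda,\widehat\lambda),\tag{2}$$
$$\mathcal E(\lambda)-\mathcal E(\lambda^\star)=\mathbb E\,\mathcal T_c(\lambda,\lambda^\star)\in\big[\tfrac\alpha2,\tfrac1{2\alpha}\big]\cdot W_2^2(\lambda,\lambda^\star).\tag{3}$$

On $\Omega$, write the Brenier potential from $\lambda^\star$ to the points $Z_j$ as
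$$u=U+v,\qquad v(x)=\max_j\{\psi_j-c(x,Y_j)\},\qquad\int_\Omega v=0 .$$
Note that $\psi_j\le v(Y_j)$. For $x$ in the cell $L_j\subset\Omega$, put $y(x)=Y_j$ and $\nabla u(x)=Z_j$, using the least index in case of ties. Extend $v$ to $\mathbb R^d$ by composing with the projection onto $\Omega$. Define
$$g_i=\mathbb E[v\mid I=i],\qquad\beta_i=\mathbb E[\nabla u\mid I=i]-\nabla U_i .$$
On $\Omega$, the function $U_i+g_i$ is convex, and $\nabla U_i+\beta_i$ is a selection of its subdifferential.

**Measure-preserving flows.** For dyadic $t$, take a maximal $t$-separated subset of $\{x\in\Omega:8t\le\operatorname{dist}(x,\partial\Omega)<16t\}$. It has at most $Ct^{1-d}$ points $x_0$, and the balls $B(x_0,t)$ cover this layer. Split them into boundedly many *families*, so that the balls $B(x_0,4t)$ within a family are disjoint.

For $z\in\mathbb R^d$, define $\xi_z$ by
$$(d-1)\rho\,\xi_z=\operatorname{div}\big[\theta\,\big(z\otimes(x-x_0)-(x-x_0)\otimes z\big)\big],$$
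where $\theta$ is a standard cutoff equal to one on $B(x_0,2t)$ and supported in $B(x_0,3t)$. Then
$$\operatorname{div}(\rho\xi_z)=0,\qquad\xi_z=z/\rho\ \text{ on }B(x_0,2t),\qquad|\nabla^k\xi_z|\le C|z|t^{-k}\quad(k\le2).\tag{4}$$
The flow of $\xi_z$ preserves $\lambda^\star$, and hence the law of a batch.

### A.1 Technical Lemmas

**Lemma A.1.** *Let $\mathcal G$ be the event that $L_j\subset B(Y_j,\ell)$ for all $j$. Then $\mathbb P(\mathcal G^c\mid I)=O(m^{-K})$ for every $K$.*

*Proof.* Fix $\vartheta\in(0,1)$. Let $r=W_\infty(\widehat\lambda,\lambda^\star)$, let $\kappa$ be the $C^{0,\vartheta}(\Omega)$ seminorm of $v$, and put $s=\kappa^{1/(2-\vartheta)}$. For $x\in L_j$,
$$\tfrac\alpha2|x-Y_j|^2\le\psi_j-v(x)\le v(Y_j)-v(x)\le\kappa|x-Y_j|^\vartheta .$$
Hence $|x-Y_j|\le Cs$ and $|\nabla v|\le Cs$. By (F1), it suffices to prove the deterministic bound $\kappa\le C_\vartheta r$ and take $\vartheta$ close to one.

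Suppose that $\kappa/r\to\infty$ along a sequence of point sets and functions $U$ obeying the derivative bounds in Assumption 2.1. Since $\nabla v$ is bounded, $r\to0$. Optimality gives $\|\nabla v\|_{L^2(\Omega)}\le Cr$, so $\kappa\to0$ by Morrey's inequality.

Choose $x_0,x_0'\in\Omega$ at distance $t>0$ with $|v(x_0)-v(x_0')|\ge\kappa t^\vartheta/2$. The gradient bound gives $t\ge c_0s$, and so $r/t\to0$. Along a subsequence, the functions
$$\widetilde v(x)=\frac{v(x_0+tx)-v(x_0)}{\kappa t^\vartheta}$$
converge locally uniformly to a nonconstant $\vartheta$-Hölder function $V$ on the limit $\Omega_\infty$ of $(\Omega-x_0)/t$. This limit is a dilate of $\Omega$, a half-space, or $\mathbb R^d$. We may also assume that the rescaled coefficients $\rho$ and $A=\nabla^2U$ converge in $C^1_{\rm loc}$.

*Case 1: $t/s\to\infty$.* For $f\in C_c^\infty(\mathbb R^d)$, put $f_t=f((\cdot-x_0)/t)$. Then
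$$\int\big(f_t(y(x))-f_t(x)\big)d\lambda^\star=\int f_t\,d(\widehat\lambda-\lambda^\star)=O(rt^{d-1}).$$
Since $y(x)-x=A^{-1}\nabla v+O(s^2)$, Taylor expansion gives
$$\int\nabla f_t\cdot A^{-1}\nabla v\,d\lambda^\star=O(rt^{d-1}+s^2t^{d-2})=o(\kappa t^{\vartheta+d-2}).$$
Rescale and integrate by parts. With $Q=\lim\rho A^{-1}$ and the outer normal $\mathbf n$,
$$\int_{\Omega_\infty}V\operatorname{div}(Q\nabla f)=\int_{\partial\Omega_\infty}V\,Q\nabla f\cdot\mathbf n .$$

If $\Omega_\infty$ is bounded, use the $H^2$ solution $f$ of the homogeneous conormal problem whose right-hand side is $V$ minus its mean. This shows that $V$ is constant.

Otherwise $Q$ is constant. After a linear change of variables, and even reflection in the half-space case, $V$ is an entire harmonic function of sublinear growth. It is again constant, a contradiction.

*Case 2: $t/s$ has a finite positive limit.* Now $t\to0$, so $A$ has a constant limit, and $\kappa t^{\vartheta-2}\to\kappa_\infty>0$. Up to affine terms, the convex functions $t^{-2}u(x_0+tx)$ converge to $\frac12x\cdot Ax+\kappa_\infty V$.

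The rescaled maps $y$ have bounded displacement and converge almost everywhere to $x+\kappa_\infty A^{-1}\nabla V$. Because $r/t\to0$, this map preserves Lebesgue measure on $\Omega_\infty$. In the variable $A^{1/2}x$, it is the gradient of a convex function.

In the half-space case, put the origin on the boundary. The convex function is then nondecreasing in the inward normal direction, so its even reflection is convex. The gradient of the reflection preserves Lebesgue measure. In either case, (F2) shows that $V$ is a polynomial. It has sublinear growth, so it is constant, a contradiction. ∎

It follows that $g_i$ is $C\ell$-Lipschitz, that $|\beta_i|\le C\ell$, and that
$$\mathbb E[y(x)-x\mid I=i]=\nabla^2U_i(x)^{-1}\beta_i(x)+O(\ell^2).\tag{5}$$
Let $\omega_i(x)$ be the oscillation of $\beta_i$ on $B(x,3\ell_1)\cap\Omega$, and let $\Gamma_i(x)$ be the supremum of $|\beta_i|$ there.

**Lemma A.2.** *We have $\int_\Omega\omega_i\lesssim h^2$ and $\int_\Omega\Gamma_i^2\lesssim h^3$.*

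*Proof.* Condition on $I=i$. Take one of the balls $B(x_0,t)$ with $t\ge6\ell_1$. Let $\Phi^s$ be the flow of $\xi=\xi_z$, with $|z|=1$, and move both $x$ and the batch along it. A dot denotes the derivative at $s=0$. We have
$$\dot c(x,y)=\xi(x)\cdot(\nabla U(x)-\nabla U(y))-\xi(y)\cdot\nabla^2U(y)(x-y).$$
Thus $|\dot c|\le C|x-y|^2/t$ and $|\nabla_y\dot c|\le C|x-y|/t$.

Let $F_{jj'}=L_j\cap L_{j'}$ and $\dot c_j=\dot c(\cdot,Y_j)$. The cell masses are constant and the flow preserves $\lambda^\star$. By (F4),
$$\sum_{j'\ne j}\int_{F_{jj'}}\frac{(\dot\psi_j-\dot\psi_{j'})-(\dot c_j-\dot c_{j'})}{|Z_j-Z_{j'}|}\,\rho=0 .$$
Multiply by $\dot\psi_j$, sum over $j$, and apply Cauchy–Schwarz:
$$\sum_{j<j'}\int_{F_{jj'}}\frac{(\dot\psi_j-\dot\psi_{j'})^2}{|Z_j-Z_{j'}|}\,\rho\le\sum_{j<j'}\int_{F_{jj'}}\frac{(\dot c_j-\dot c_{j'})^2}{|Z_j-Z_{j'}|}\,\rho .$$
On $\mathcal G$, at most $Cmt^d$ cells meet $B(x_0,4t)$. Each has perimeter at most $C\ell^{d-1}$, and neighboring slopes differ by at most $C\ell$. The right side is therefore $\lesssim h^2t^{d-2}$. A second application of Cauchy–Schwarz gives
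$$\sum_{j<j'}|F_{jj'}\cap B(x_0,2t)|\,|\dot\psi_j-\dot\psi_{j'}|\lesssim ht^{d-1}.$$

For $x_1\in B(x_0,t)$, let $\mathcal O(x_1)$ be the oscillation of $\dot\psi_j-\dot c_j(x)$ over pairs $(x,j)$ with $x\in L_j\cap B(x_1,3\ell_1)$. These cells lie in $B(x_1,6\ell_1)$ and have volume at least $c_0h^d$. The coarea formula and the relative isoperimetric inequality yield
$$\mathcal O(x_1)\le\frac{C\ell^2}t+Ch^{1-d}\sum_{j<j'}|F_{jj'}\cap B(x_1,6\ell_1)|\,|\dot\psi_j-\dot\psi_{j'}| .$$
Hence $\int_{B(x_0,t)}\mathcal O\lesssim h^2t^{d-1}$ on $\mathcal G$. Off $\mathcal G$, the same argument on all of $\Omega$ gives $\mathcal O\le m^C$, whose contribution to the expectation is negligible.

Let $v^s$ correspond to the moved batch, so that $g_i(\Phi^sx)=\mathbb E\,v^s(\Phi^sx)$. Integrate the derivative in $s$, use invariance of the batch law, and let $s\to0$. This bounds the essential oscillation of $\xi\cdot\nabla g_i$ on $B(x_1,3\ell_1)$ by $\mathbb E\,\mathcal O(x_1)$.

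Take $z$ to be each coordinate vector and use (4). The variation of $\rho$ adds at most $C\ell\ell_1$ to the oscillation, so
$$\int_{B(x_0,t)}\omega_i\lesssim h^2t^{d-1}.$$
Sum over the balls and the $O(\log m)$ scales. The remaining boundary layer contributes at most $C\ell\ell_1$. This proves the first bound.

If $X\sim\lambda^\star$ is independent of the batch, then $y(X)\sim\lambda^\star$. By (5),
$$0=\mathbb E[g_i(y(X))-g_i(X)]=\int\beta_i\cdot(\nabla^2U_i)^{-1}\beta_i\,d\lambda^\star+O\Big(\ell\int_\Omega\omega_i+\ell^3\Big).$$
Thus $\int_\Omega|\beta_i|^2\lesssim h^3$. The second bound follows from $\Gamma_i\le|\beta_i|+\omega_i$ and $\omega_i\le C\ell$. ∎

**Lemma A.3.** *Let $\beta=\sum_iw_i\beta_i$. Then $\int_\Omega|\beta_i|^2\gtrsim h^3$ for every $i$, and $\int_\Omega|\beta|^2\gtrsim h^3$.*

*Proof.* Put $r=h/M^d$ and $\Sigma=\Omega\cap\partial_r\Omega$. On $\Sigma$, let $\mathbf n=\nabla\operatorname{dist}(\cdot,\partial\Omega)$ be the inward normal field.

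Fix $x\in\Sigma$, and measure heights from the tangent plane at its nearest boundary point. All sample points have nonnegative height. The expected number in $B(x,\ell)$ with height at most $4r$ is at most $Cmr\ell^{d-1}=C/M$. So $y(x)$ has height at least $4r$ with probability at least $1/2$. With $A_i=\nabla^2U_i$, (5) gives
$$\beta_i\cdot A_i^{-1}\mathbf n\ge r/2\quad\text{on }\Sigma .$$
This proves the first claim.

The field $\tau_i=\mathbf n-A_i^{-1}\mathbf n/(\mathbf n\cdot A_i^{-1}\mathbf n)$ is tangent to $\partial\Sigma$. Integration by parts and the trace inequality give
$$\Big|\int_\Sigma\beta_i\cdot\tau_i\Big|\le C\int_\Sigma|g_i|\le Cr\|\nabla g_i\|_{L^2(\Omega)}\lesssim rh^{3/2}.$$
This is $o(r^2)$, so $\int_\Sigma\beta_i\cdot\mathbf n\ge c_0r^2$ for every $i$. Average over $i$ and apply Cauchy–Schwarz. ∎

**The coupling of a measure.** For absolutely continuous $\lambda\in\mathcal P_2$, let $X\sim\lambda$ be independent of the batch. Let $Y=Y_J$ be the point to which $X$ is optimally sent, and put $Z=Z_J$. Then $Y\sim\lambda^\star$ is independent of $I$. Define
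$$\Omega'=\Omega\setminus\partial_{2\ell_1}\Omega,\qquad\mathcal F=\{|X-Y|>\ell_1\}\cup\{X\notin\Omega'\},$$
$$S=c(X,Y)+v(X)-\psi_J,\qquad\bar S=\mathbb E[\,|S|\mid X,I],\qquad\Gamma^\circ=1_{\Omega'}(X)\sup_{|x-X|\le\ell_1}|\beta_I(x)|.$$
Here $u,v,\psi$ still refer to the transport from $\lambda^\star$.

**Lemma A.4.** *(a) If $(X,X')$ is independent of the batch, then on $\{X\in\Omega',\ |X-X'|\le\ell_1\}$,*
$$\mathbb E\big[|Z-\nabla u(X')|\bigm|X,X',I\big]\le C\big(\bar S^{1/2}+\bar S/\ell_1+|X-X'|+\Gamma^\circ\big).$$
*(b) If $G(\lambda)-G(\lambda^\star)\lesssim h^3$, then*
$$\mathbb E\big[|S|+(\Gamma^\circ)^2+(\ell_1^2+|X-Y|^2)1_{\mathcal F}\big]\lesssim h^3 .$$

*Proof.* (a) For $X+z\in\Omega$, we have $u(X+z)\ge u(X)+Z\cdot z-S$. The same holds with $(Z,S)$ replaced by $(\nabla u(X'),S')$, where
$$S'=u(X)-u(X')-\nabla u(X')\cdot(X-X').$$
For a coordinate vector $e$ and $|X-X'|\le r\le\ell_1$, it follows that
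$$r\,|(Z-\nabla u(X'))\cdot e|\le u(X+re)+u(X-re)-2u(X)+S+S'.$$
The conditional mean of $u$ is $U+g_I$. So the conditional mean of the right side is at most $\bar S+Cr^2+Cr\Gamma^\circ$. Take $r=\min\{\ell_1,\bar S^{1/2}+|X-X'|\}$, passing to a limit if this is zero.

(b) We have $S\ge0$ when $X\in\Omega$, and always
$$S\ge\tfrac\alpha2|X-Y|^2-\operatorname{Lip}(v)|X-Y|.$$
Here $\operatorname{Lip}(v)\le C\ell$ on $\mathcal G$, and $\operatorname{Lip}(v)\le C$ everywhere. If $|X-Y|\le\ell_1$ and $X\notin\Omega'$, then $Y\in\partial_{3\ell_1}\Omega$, which has probability at most $C\ell_1$. Therefore
$$\mathbb E|S|\le\mathbb ES+C\ell_1^3,\qquad E_{\mathcal F}:=\mathbb E\big[(\ell_1^2+|X-Y|^2)1_{\mathcal F}\big]\le C\,\mathbb E|S|+C\ell_1^3.\tag{6}$$

Kantorovich duality for $\lambda^\star$ gives
$$\mathbb ES=G(\lambda)-G(\lambda^\star)+\mathbb E[g_I(X)-g_I(Y)].$$
Put $p=1_{\Omega'}(X)\nabla^2U(X)^{-1}\beta_I(X)$. The quantity $g_I(Y)-g_I(X)-p\cdot(Z-\nabla U(X))$ has absolute value at most $\ell_1\omega_I(Y)+C\ell_1^3$ off $\mathcal F$. On $\mathcal F$ it is at most $C\ell|X-Y|$, which contributes at most $CE_{\mathcal F}/M$.

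By (a) with $X'=X$, and since $\Gamma^\circ\le C\ell$,
$$|\mathbb E[p\cdot(Z-\nabla U(X))]|\le\tfrac12\mathbb E|S|+C\,\mathbb E(\Gamma^\circ)^2 .$$
Also $\mathbb E(\Gamma^\circ)^2\le\mathbb E\,\Gamma_I(Y)^2+CE_{\mathcal F}/M$. Lemma A.2 and (6) now give
$$\mathbb E|S|\le\big(\tfrac12+\tfrac CM\big)\mathbb E|S|+M^Ch^3,$$
and all three bounds follow. ∎

**A partition of unity.** Let $\{q\}$ be a maximal $\ell_2$-separated subset of $\Omega$. Let $\zeta_r$ be a standard mollifier supported in $B(0,r)$. Intersect the Voronoi cell of $q$ in $\mathbb R^d$ with $B(q,2\ell_2)$, and let $\chi_q$ be its indicator convolved with $\zeta_{\ell_2/4}$. Then $\sum_q\chi_q=1$ on $\Omega$, $\chi_q=1$ on $B(q,\ell_2/4)$, and $\chi_q$ is supported in $B(q,3\ell_2)$.

**Lemma A.5.** *Let $\lambda$ be as in Lemma A.4(b). Let $\bar\lambda=\sum_qa_q\chi_q\lambda^\star$ be a probability measure with $0\le a_q\le2$. Then*
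$$W_2(\bar\lambda,\lambda^\star)\lesssim h^{3/2}+W_2(\lambda,\bar\lambda).$$

*Proof.* Put $H=\|\bar\lambda-\lambda^\star\|_{-1}$. Testing with bumps of height $a_q-1$ in the balls $B(q,\ell_2/4)$ gives $\|\bar\lambda-\lambda^\star\|_{L^2}\le CH/\ell_2$.

Take $f$ with $\|\nabla f\|_{L^2(\Omega)}\le1$, and extend it to $\mathbb R^d$ with gradient norm at most $C$. Put $\bar f=f*\zeta_{\ell_1}$ and $F=C\mathcal M|\nabla f|$. Then $\|F\|_{L^2}\le C$, and $|\nabla\bar f|\le F(x)$ on $B(x,4\ell_1)$. By (F5),
$$|\bar f(x)-\bar f(x')|\le|x-x'|(F(x)+F(x')).\tag{7}$$
Lemma A.1 gives $\|f-\mathbb E\bar f(y(\cdot))\|_{L^2(\Omega)}\le C\ell_1$.

Couple $X'\sim\bar\lambda$ optimally with $X$, independently of the batch. Since $\int\mathbb E\bar f(y(x))\,d\lambda^\star=\mathbb E\bar f(Y)$,
$$\int f\,d(\bar\lambda-\lambda^\star)\le CH/M+\mathbb E\,|\bar f(y(X'))-\bar f(Y)|.$$
Let $\mathcal F'=\mathcal F\cup\mathcal G^c\cup\{|X-X'|>\ell_1\}$. Off $\mathcal F'$, the last integrand is at most $CF(X')\min\{\ell_1,|Z-\nabla u(X')|\}$. By Lemma A.4, this part contributes at most
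$$C\,\mathbb E\big[F(X')(\bar S^{1/2}+|X-X'|+\Gamma^\circ)\big]\lesssim h^{3/2}+W_2(\lambda,\bar\lambda).$$

On $\mathcal F'$, use (7) and Cauchy–Schwarz. The laws of $y(X')$ and $Y$ are at most $2\lambda^\star$, and Lemma A.4(b) gives
$$\mathbb E[|y(X')-Y|^21_{\mathcal F'}]\lesssim h^3+W_2^2(\lambda,\bar\lambda).$$
Take the supremum over $f$, absorb $CH/M$, and apply (F3). ∎

The next two lemmas use units in which a cell has mass one and the interpoint distance is of order one.

**Lemma A.6.** *There is $\delta=M^{-C}$ with the following property. Let $\nu$ have mass $m$, finite second moment, and a positive density on $\mathbb R^d$ that lies in $[1/C,C]$ on $B(0,M^4)$. Given $I$, let $z_1,\dots,z_m$ be independent with a common density that lies in $[1/(Cm),C/m]$ on $B(0,M^8)$. Let $u=\max_ja_j$ be the Brenier potential from $\nu$ to $\sum_j\delta_{z_j}$, with cells $L_j$.*

*Let $\mathcal R$ be the event that $L_j\subset B(0,M^3)$ whenever $|z_j|\le3$, and that $u$ is $M^4$-Lipschitz on $B(0,4M^3)$. If $\mathbb P(\mathcal R^c)\le\delta^d/M$, there is an event $E'$ with $\mathbb P(E')\gtrsim m^{-2}$ such that:*

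*(a) On $E'$, exactly $z_1,z_2$ lie in $B(0,3)$, and $|z_j-z_1|\ge\delta/2$ for $j\ne1$. The cell $L_1$ lies in $B(0,2M^3)$ and contains a ball of radius $M^{-C}$.*

*(b) For all $k\in\mathbb R^d$,*
$$\langle k\rangle^{-d-1}\lesssim\mathbb E\big[|\widehat{1_{L_1}}(k)|^2\bigm|E'\big]\lesssim\langle k\rangle^{-d-1}.$$

*Proof.* Put $p=z_2-z_1$. Let $E$ be the event that $|z_1|\le1$, $\delta/2\le|p|\le\delta$, and $|z_j|\ge3$ for $j\ge3$. Its probability is at least $c_0\delta^dm^{-2}$. At most two ordered pairs of indices can play the roles of $1,2$. Exchangeability therefore gives $\mathbb P(\mathcal R^c\mid E)\le C/M$.

Let $E'\subset E$ be the event that $\mathcal R$ holds for some $p$ in the annulus, with the other variables fixed. Then $\mathbb P(E')\ge\mathbb P(E)/2$. Given $E'$ and the other variables, $p$ has density comparable to the uniform one on the annulus. Until $\delta$ is chosen in Step 2, the exponents below do not depend on it.

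*Step 1: dependence on $p$.* Suppose that $L_1\cup L_2\subset B(0,D)$ for a given $p$, with $D\in\{M^3,2M^3\}$. Put
$$b_p=\max_{j\ge3}a_j-a_1,\qquad K_p=\{b_p\le0\}\subset L_1\cup L_2 .$$
The cell $L_1$ has volume at least $c_0$, so it contains a ball $B(x_*,r_*)$ with $r_*=M^{-C}$. Then $b_p(x_*)\le-r_*$, and convexity gives
$$b_p(x)\ge\frac{r_*|x|}{4D}\quad(|x|\ge2D),\qquad|\{0<b_p\le t\}|\le M^Ct\quad(0<t\le1).\tag{8}$$
Also $|a_2-a_1|\le\delta(|x|+D)$, because $a_2-a_1$ vanishes somewhere in $B(0,D)$.

Replace $p$ by another admissible $p'$, and mark the new objects with primes. The differences $\kappa_j=a_j'-a_j$ are constants for $j\ne2$, while $\kappa_2$ is affine with slope $p'-p$. We claim that
$$\inf_{B(0,2D)}\kappa_2\le\kappa_j\le\sup_{B(0,2D)}\kappa_2\qquad(j\ne2).\tag{9}$$

For small $\delta$, (8) implies $a_2'\le u+\sup_{B(0,2D)}\kappa_2$ on all of $\mathbb R^d$. If the upper bound in (9) fails, take the indices with the largest constant $\kappa_j$. The union of their old cells lies in the interior of the union of their new cells. Both unions are nonempty proper closed sets of the same mass. This is impossible, since $\nu$ has positive density. If the lower bound fails, take the indices with the smallest constant. Their new cells miss every other old cell, which gives the same contradiction.

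By (8) and (9), $L_1'\cup L_2'\subset B(0,2D)$. Thus, on $E'$, our hypothesis holds with $D=2M^3$ for every admissible $p$. For all $p,p'$, we obtain
$$\|b_p-b_{p'}\|_\infty\le8M^3|p-p'|,\qquad|K_p\triangle K_{p'}|\le M^C|p-p'|.\tag{10}$$
In particular, (a) holds.

*Step 2: the lower bound.* We have $L_1=K_p\cap H_p$, where $H_p=\{x\cdot p/|p|\le\tau_p\}$. By (8), $|L_2\setminus K_p|\le M^C\delta$. So both sides of the cut have volume at least $c_0$ in $K_p$. By convexity, $K_p$ cont360ins a ball of radius $M^{-C}$ centered on $\partial H_p$.

Consequently, within distance $M^{-C}$ of $\tau_p$, the mass below the cut grows at rate at least $M^{-C}$ in the threshold. Let $|p|=|p'|$, and let $\varphi$ be the angle between $p$ and $p'$. Equality of the cell masses and (10) give
$$|\tau_p-\tau_{p'}|+|L_1\triangle L_1'|\le M^C\varphi .\tag{11}$$

For $|k|\le M^{-4}$, we have $|\widehat{1_{L_1}}(k)|\ge c_0$ directly. Otherwise take $p$ in the direction of $k$, and take $\varphi=M^{-C_1}/\langle k\rangle$ with $C_1$ large. By (11), the phase $\pi(x)=k\cdot x-|k|\tau_p$ has absolute value at most one on $K_p\cap(H_p\triangle H_{p'})$. On this set, $1_{H_{p'}}-1_{H_p}$ has the sign of $\pi$. Taking imaginary parts,
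$$\Big|\int_{K_p}(1_{H_{p'}}-1_{H_p})e^{-i\pi(x)}dx\Big|\ge\frac12\int_{K_p\cap(H_p\triangle H_{p'})}|\pi(x)|\,dx\ge M^{-C}|k|\varphi^2 .$$
For the last inequality, work inside the ball centered on $\partial H_p$. There $\partial H_{p'}$ is the graph over $\partial H_p$ of an affine function with slope $\tan\varphi$. Integrating in the normal direction produces a multiple of the square of this function.

Replacing $K_p\cap H_{p'}$ by $K_{p'}\cap H_{p'}$ changes the integral by at most $M^C\delta\varphi$. Since $|k|\varphi\ge c_0M^{-C_1-4}$, we can choose $\delta=M^{-C}$ so that this error is at most half the lower bound, for every $k$.

Thus one of $p,p'$ gives $|\widehat{1_{L_1}}(k)|\gtrsim\langle k\rangle^{-1}$. By (11), this persists on a spherical cap of angular radius $M^{-C}/\langle k\rangle$. Such a cap exists for every value of $|p|$, and its relative area is $\gtrsim\langle k\rangle^{1-d}$. This proves the lower bound in (b).

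*Step 3: the upper bound.* By $\mathcal R$ and (10), $b_p\le CM^7$ on $B(0,4M^3)$. Hence every facet of $L_1$ has a normal $z_j-z_1$ with $|z_j|\le M^8$.

For a face $F$, let $k_F$ be the component of $k$ parallel to $F$. If $|k_F|>1$, the divergence theorem bounds $|\int_Fe^{-ik\cdot x}|$ by $|k_F|^{-1}$ times the sum of the corresponding quantities over the facets of $F$. Otherwise we bound it by the volume of $F$. Iterating,
$$|\widehat{1_{L_1}}(k)|\lesssim\sum_{j_1,\dots,j_d}\ \prod_{r=1}^d(1+|k\cdot e_r|)^{-1}.$$
The sum runs over distinct indices $j_r\ge2$ with $|z_{j_r}|\le M^8$, and $(e_r)$ is the Gram–Schmidt basis of $(z_{j_r}-z_1)$.

Given $E$ and $z_1$, these vectors are independent. Their relevant laws are dominated by rotation-invariant measures, of mass $\lesssim1/m$ for $j\ge3$ and at most $C$ for $j=2$. The number of remaining points in $B(0,M^8)$ is independent of them and has $d$-th moment $\lesssim1$.

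By Cauchy–Schwarz, the expectation in (b) is therefore $\lesssim$ the average of $\prod_r(1+|x_r|)^{-2}$ over the sphere $|x|=|k|$. The largest coordinate contributes $C\langle k\rangle^{-2}$, and the other factors are integrable. So this average is at most $C\langle k\rangle^{-d-1}$. ∎

**Lemma A.7.** *Let $N\ge M$ be a fixed power of $M$, and let $\Lambda$ be a sufficiently large fixed power of $N$. Let $P\subset B(0,N)$ be a random convex body that contains a ball of radius $1/N$ and satisfies*
$$N^{-1}\le\langle k\rangle^{d+1}\,\mathbb E|\widehat{1_P}(k)|^2\le N\quad\text{for all }k.$$
*Let $\lambda$ be a deterministic measure of mass $m$ with $\lambda(B(z,N))\le CN^d$ for $|z|\le\Lambda$. Suppose that, for some $r_0\in[h,1]$ and a random function $s\ge0$,*
$$e(z):=|\lambda(P+z)-1|\le2\lambda(\partial_rP+z)+s(z)/r\qquad(|z|\le\Lambda,\ r_0\le r\le1).\tag{12}$$
*Put $\chi(x)=\exp(-\langle Mx/\Lambda\rangle)$. Then some constant density $a\in[0,C]$ satisfies*
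$$\|\chi(\lambda-a)\|_{H^{-\sigma}}^2\lesssim r_0^2+\mathbb E\int_{|z|\le\Lambda}s(z)\,dz .$$

*Proof.* Take $a=\int\chi^2d\lambda/\int\chi^2$. The region $|x|>\Lambda$ contributes less than any power of $1/m$, so $a\le C$. Put $f=\lambda-a$ and $\mathcal N=\|\chi f\|_{H^{-\sigma}}$. This is finite because $\sigma>d/2$. For a random function of $z$, write $\|\cdot\|_*^2=\mathbb E\int|\cdot|^2dz$. In this proof, the exponents in $N^C$ do not depend on $\Lambda$ or on the parameter $J$ below.

*Step 1: Fourier inversion.* For a fixed $\tau\in[\frac12,2]$, let $P^\tau$ be the dilate of $P$ by $\tau$ about the center of its inscribed ball. Apply a smooth cutoff in $w$ and expand in a Fourier series. For $|w|\le3N$, this gives
$$\frac{\chi(z)}{\chi(z+w)}=1+\sum_{l\in\mathbb Z^d}b_l(z)e^{il\cdot w/(2N)},\qquad\sum_l\langle l\rangle^\sigma\|b_l\|_\infty\le N^C/\Lambda .$$
Plancherel's theorem and the upper Fourier bound then yield
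$$\big\|\chi(z)f(P^\tau+z)-(\chi f)(P^\tau+z)\big\|_*\le N^C\mathcal N/\Lambda,\qquad\|\chi(z)f(P^\tau+z)\|_*\le N^C\mathcal N.\tag{13}$$

Since $\int\chi^2df=0$, we have $\int\chi^2(z)f(P+z)\,dz=\int\Theta\chi\,df$, where
$$\Theta(x)=\chi(x)^{-1}\int_P\big(\chi^2(x-w)-\chi^2(x)\big)dw,\qquad\|\Theta\|_{H^\sigma}\le N^C\|\chi\|_{L^2}/\Lambda .$$
So the projection of $f(P+\cdot)$ onto the constants in $L^2(\chi^2dz)$ has norm at most $N^C\mathcal N/\Lambda$. The functions $f(P+\cdot)$ and $\lambda(P+\cdot)-1$ differ by a constant. For large $\Lambda$, (13) and the lower Fourier bound give
$$\mathcal N\le N^C\|\chi e\|_* .\tag{14}$$

*Step 2: mass near the boundary of $P+z$.* Let $J$ be a large fixed power of $N$. For $|z|\le\Lambda$, we have $e(z)\le CN^d$. Suppose that $r\le e(z)<2r$ for a dyadic $r\ge Jr_0$. Apply (12) with $r/J$ in place of $r$. Either $r^2\le2Js(z)$, or $z$ belongs to
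$$A_r=\{z:\lambda(\partial_{r/J}P+z)\ge r/4\}.$$

Choose $r'=r/N^C$, with an exponent large enough that the dilates $P^\pm=P^{1\pm3Nr'}$ satisfy $a|P^+\setminus P^-|\le r/8$ and $3Nr'\le1/2$. Their difference contains $\partial_{2r'}P$. Hence
$$\lambda(\partial_{2r'}P+z)\le r/8+E_r(z),\qquad E_r(z):=|f(P^++z)|+|f(P^-+z)|.$$

We may assume $r/J\le r'$. Partition $\mathbb R^d$ into cubes of diameter $r'$, and let $Q$ be one that meets $A_r$. Let $\mathfrak m\ge r/4$ be the $\lambda$-mass of $\partial_{r/J}P+Q$. The last display shows that $E_r\ge\mathfrak m/2$ throughout $Q$.

By convexity of $P$, any translate of $-\partial_{r/J}P$ occupies at most a fraction $Cr/(Jr')$ of $Q$. Fubini's theorem and Markov's inequality give
$$r^2|A_r\cap Q|\le\frac{N^C}J\,r\,\mathfrak m\,|Q|\le\frac{N^C}J\int_QE_r^2 .$$
The weight $\chi$ is comparable to a constant on $Q$. Sum over the cubes and the $O(\log m)$ values of $r$, and use (13):
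$$\|\chi e\|_*^2\le CJ^2\Lambda^dr_0^2+CJ\,\mathbb E\int_{|z|\le\Lambda}s+\frac{N^C}J\mathcal N^2 .$$
For large $J$, the last term is absorbed using (14). ∎

### A.2 Proof of Theorem 4.1

After convolution with a very narrow Gaussian, we may assume that $\lambda$ has a positive density on $\mathbb R^d$ and that $\Delta(\lambda)\le2h^4$. Lemma A.4(b) applies to $\lambda$. In particular, $m\,\mathbb P(\mathcal F)\lesssim h^{1-d}$.

Let $\lambda'$ be the law of the variable equal to $X$ off $\mathcal F$ and to $Y$ on $\mathcal F$. It is supported in $\Omega$, and
$$W_\infty(\lambda',\lambda^\star)\le\ell_1,\qquad W_2^2(\lambda,\lambda')\lesssim h^3,\qquad m\|\lambda-\lambda'\|_{\rm TV}\lesssim h^{1-d}.\tag{15}$$
Put
$$a_q=\frac{\int\chi_q\,d\lambda'}{\int\chi_q\,d\lambda^\star}=1+O(1/M),\qquad\bar\lambda=\sum_qa_q\chi_q\lambda^\star .$$

The *local coordinates at $q$* are $(x-q)/h$ for points and $(Z-\nabla U(q))/h$ for slopes, with all masses multiplied by $m$. In these coordinates, define
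$$D_q=\|\chi_q(\lambda'-a_q\lambda^\star)\|_{H^{-\sigma}} .$$
We always have $D_q\lesssim1$. Steps 1–3 prove that
$$\sum_qD_q\lesssim h^{1-d}.\tag{16}$$

Take $N$ large enough for the bounds of Lemma A.6, and take $\Lambda\ge M^8$ as in Lemma A.7. The number of $q$ not covered by balls $B(x_0,t)$ with $t\ge M^2\Lambda h$ is $\lesssim h^{1-d}$. There are only $O(\log m)$ families. It therefore suffices to prove (16) for the points $q$ covered by one family with $t\ge M^2\Lambda h$. There are at most $Cth^{-d}$ such points.

**Step 1: deformations are almost minimizers.** Sum the fields (4) over the family, and let $\Phi_z$ be the time-one flow. Take $z$ uniform in $B(0,\|\rho\|_\infty\Lambda h)$, and set
$$\lambda_z=(\Phi_z)_\#\lambda,\qquad\nu=\mathbb E_z\lambda_z .$$

By Taylor's formula, $c(x,y)=(x-y)\cdot Q(x,y)(x-y)$ with $Q$ bounded in $C^2$. When both points follow the flow, the first two time derivatives of $x-y$ are bounded by $C(|z|/t)|x-y|$ and $C(|z|/t)^2|x-y|$. Hence
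$$c(\Phi_zx,\Phi_zy)+c(\Phi_{-z}x,\Phi_{-z}y)-2c(x,y)\le C(|z|/t)^2|x-y|^2 .$$
The left side vanishes unless $x$ or $y$ lies in one of the balls $B(x_0,3t)$. By Lemma A.4(b), the contribution of that event to $\mathbb E|X-Y|^2$ is $\lesssim th^2$.

Push the coupling of $\lambda$ forward by $(\Phi_z,\Phi_z)$. The batch law is unchanged and $z$ is symmetric, so $\mathbb E_zG(\lambda_z)-G(\lambda)\lesssim h^4/t$. Convexity and $\Delta(\lambda)\le2h^4$ give
$$0\le\mathbb E_zG(\lambda_z)-G(\nu)\lesssim h^4/t,\qquad G(\nu)-G(\lambda^\star)\lesssim h^3 .\tag{17}$$
Thus Lemma A.4(b) also applies to $\nu$.

Let $u^\nu=\max_ja_j^\nu$ be the Brenier potential from $\nu$ to the batch. Let $j_z(x)$ be the index to which $x$ is sent by the optimal map from $\lambda_z$. Kantorovich duality and $\nu=\mathbb E_z\lambda_z$ give
$$\mathbb E\,\mathbb E_z\int\big(u^\nu(x)-a^\nu_{j_z(x)}(x)\big)\,d\lambda_z(x)=\mathbb E_zG(\lambda_z)-G(\nu).\tag{18}$$
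The integrand is nonnegative. In local units this quantity is multiplied by $h^{-d-2}$, so it is $\lesssim h^{2-d}/t$.

**Step 2: most points have suitable cells.** Call $q$ *good* if both of the following hold:

- For the coupling of $\lambda$: $\ m\,\mathbb P\big(\mathcal F,\ X\text{ or }Y\in B(q,M\Lambda h)\big)\le1$.
- For the coupling of $\nu$: $\ m\,\mathbb P\big(\mathcal F,\ X\in B(q,M^4h)\big)\le\delta^d/M^2$.

By Lemma A.4(b), the number of other points is $\lesssim h^{1-d}$. Fix a good $q$ and use its local coordinates.

The first condition implies that $\lambda(B(x,r))$ is comparable to $r^d$ for $|x|\le C\Lambda$ and $M^3\le r\le C\Lambda$. In this region the velocity is $z/\rho$, so $x'=\Phi_z(x)$ is equivalent to
$$z=(x'-x)\int_0^1\rho(x+\tau(x'-x))\,d\tau .$$
The rescaled density $\rho$ has gradient $O(h)$. It follows that the density of $\nu$ lies in $[1/C,C]$ on $B(0,M^4)$, and that
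$$|\Phi_z(x)-x-z/\rho(q)|\le C\Lambda^2h .\tag{19}$$

Consider the unit balls centered at $\pm R$ times the coordinate vectors, for $R\in\{M^{5/2},M^{7/2}\}$. By the second condition, with probability at least $1-C\delta^d/M^2$, each contains a point $x^\circ$ whose slope under $u^\nu$ is
$$z^\circ=\nabla^2U(q)x^\circ+O(M^2).$$
On this event, use the monotonicity inequality $(x-x^\circ)\cdot(z_j-z^\circ)\ge0$ for $x\in L_j$.

If $|z_j|\le3$, take $R=M^{5/2}$. Then $x\cdot(z^\circ-z_j)\le CR^2$, and the convex hull of the vectors $z^\circ-z_j$ contains $B(0,c_0R)$. So $|x|\le CM^{5/2}$. Symmetrically, if $|x|\le4M^3$, the choice $R=M^{7/2}$ gives $|z_j|\le CM^{7/2}$. Thus $\mathcal R$ holds on this event, and Lemma A.6 applies at $q$.

**Step 3: translated cells have almost equal masses.** Condition on the event $E'$ of Lemma A.6, and put $P=L_1$. For $x\in P$ and $j\ne1$,
$$u^\nu(x)-a_j^\nu(x)\ge\tfrac\delta2\operatorname{dist}(x,\partial P).$$
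The convex function $\max_{j\ne1}a_j^\nu-a_1^\nu$ vanishes on $\partial P$ and is at most $-M^{-C}$ at the center of the inscribed ball. Hence, for $x\notin P$,
$$u^\nu(x)-a_1^\nu(x)\ge M^{-C}\operatorname{dist}(x,P).$$

Let $s_q(z)$ be the inner integral in (18), in local units, restricted to those $x$ with $x\in P$ or $j_z(x)=1$. The set $\{j_z=1\}$ has $\lambda_z$-mass one. Therefore, for every $r>0$,
$$|\lambda_z(P)-1|\le\lambda_z(\partial_rP)+M^Cs_q(z)/r .$$
By (19), this implies (12) with translation variable $-z/\rho(q)$ and $r_0=C\Lambda^2h$. Put $\bar s_q=\mathbb E[\mathbb E_zs_q(z)\mid E']$. Lemma A.7 gives
$$\|\chi(\lambda-a)\|_{H^{-\sigma}}\lesssim h+\bar s_q^{1/2}.$$

Multiplication by $\chi_q/\chi$ is bounded on $H^{-\sigma}$. On the support of $\chi_q$, the density of $\lambda^\star$ is constant up to an error $\lesssim h$. Moreover, the $H^{-\sigma}$ norm of a signed measure supported there controls its total mass, up to a factor $M^C$. So we may replace $a$ by $a_q\lambda^\star$, and obtain
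$$D_q\lesssim h+\bar s_q^{1/2}+|\lambda-\lambda'|(\operatorname{supp}\chi_q).\tag{20}$$

To sum over $q$, repeat the construction with every ordered pair of indices in place of $(1,2)$. For each $q$, at most two of these events occur. A point $x$ in (18) is counted only if $q$ is within $2\ell_2$ of $x$ or of $Y_{j_z(x)}$, in the original coordinates. This allows only boundedly many $q$. Exchangeability, (17), and $m(m-1)\mathbb P(E')\gtrsim1$ give
$$\sum_{q\text{ good}}\bar s_q\lesssim h^{2-d}/t .$$
By Cauchy–Schwarz,
$$\sum_{q\text{ good}}\bar s_q^{1/2}\lesssim(th^{-d})^{1/2}(h^{2-d}/t)^{1/2}=h^{1-d}.$$
Together with (15) and (20), this proves (16).

**Step 4: the upper bound.** If $\operatorname{dist}(q,\partial\Omega)\ge5\ell_2$, put $r_q=\min\{1,D_q\}^{1/\sigma}$ and replace $\chi_q\lambda'$ by $(\chi_q\lambda')*\zeta_{hr_q}$, leaving it unchanged if $r_q=0$. For the remaining $q$, put $r_q=1$ and replace $\chi_q\lambda'$ by $a_q\chi_q\lambda^\star$. The sum $\widetilde\lambda$ of the new pieces is a probability measure on $\Omega$, and
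$$W_2^2(\lambda',\widetilde\lambda)\lesssim h^{d+2}\sum_qr_q^2 .$$

In local coordinates, each interior piece satisfies
$$\|(\chi_q\lambda')*\zeta_{r_q}-a_q\chi_q\lambda^\star\|_{H^{-1}}\lesssim r_q^{1-\sigma}D_q+r_q\lesssim r_q .$$
These differences have total mass zero and supports with bounded overlap. Poincaré's inequality on the balls $B(q,5\ell_2)$ gives $\|\widetilde\lambda-\bar\lambda\|_{-1}^2\lesssim h^{d+2}\sum_qr_q^2$. Since $\bar\lambda\ge\lambda^\star/2$, (F3) gives the same bound for $W_2^2(\widetilde\lambda,\bar\lambda)$.

By (16) and Jensen's inequality, $\sum_qr_q^2\lesssim h^{-d}h^{\min\{1,4/(d+1)\}}$. Combining this with (15) and Lemma A.5,
$$W_2(\lambda,\lambda^\star)\lesssim h^{3/2}+W_2(\lambda,\bar\lambda)\lesssim h^{1+\min\{1/2,\,2/(d+1)\}}=m^{-\gamma_d}.$$

**Step 5: the lower bound.** Replacing $X$ by $\mathbb E[Z\mid X]$ lowers the expected transport cost by $\frac12\mathbb E|X-\mathbb E[Z\mid X]|^2$. Applying this to the couplings of $\lambda$ and of $\lambda^\star$ gives
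$$\mathbb E|X-\mathbb E[Z\mid X]|^2\le2\Delta(\lambda),\qquad\|\beta\|_{L^2(\lambda^\star)}^2\le2\Delta(\lambda^\star).$$
Couple $X^\star\sim\lambda^\star$ optimally with $X$, independently of the batch. Expanding $\frac12\mathbb E|X^\star-Z|^2$ around $X$ gives
$$2\Delta(\lambda^\star)\le\big(W_2(\lambda,\lambda^\star)+\sqrt{2\Delta(\lambda)}\big)^2 .$$
Hence, by Lemma A.3,
$$W_2(\lambda,\lambda^\star)\ge\|\beta\|_{L^2(\lambda^\star)}-2h^2\gtrsim h^{3/2}.$$

Since $\varepsilon$ is arbitrary, (1) follows. The statement about $\mathcal E$ follows from (3). ∎

### A.3 Proof of Theorem 4.2

We have $\mathbb E\widehat T_i-\nabla U_i=\beta_i$ almost everywhere. Lemmas A.2 and A.3 give $h^3\lesssim\int|\beta_i|^2d\lambda^\star\lesssim h^3$. ∎

### A.4 Proof of Corollary 4.3

For the first claim, center $\mathcal D$ at the origin and let $R$ be its radius. Put $\phi^k=\sum_iw_i\phi_i^k$. The one-step estimate in the proof of Theorem 4.1 of Xu, Zhu and Chen (2026) states that, for every $\lambda$ with $\mathrm{KL}(\lambda\|\lambda^0)<\infty$,
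$$\eta\int\phi^k\,d(\lambda^k-\lambda)\le\mathrm{KL}(\lambda\|\lambda^k)-\mathrm{KL}(\lambda\|\lambda^{k+1})+2R^4\eta^2 .$$
The function $\phi^k$ is a subgradient of the $k$-th batch objective, and that batch is independent of $\lambda^k$. Taking expectations, summing, and using convexity gives
$$\mathbb E\,\mathcal E_m(\lambda^{\rm out})-\mathcal E_m(\lambda)\le T^{-1/2}\big(\mathrm{KL}(\lambda\|\lambda^0)+2R^4\big).$$
Take $\lambda$ to be a minimizer convolved with $\zeta_{c_0/T}$. Its gap is at most $C/T$, and its relative entropy is at most $C\log T$. Thus $\mathbb E\,\Delta(\lambda^{\rm out})\le CT^{-1/2}\log T$. Markov's inequality and Theorem 4.1 prove the first claim.

For the second, all barycenters of the clouds are supported in $\mathcal D$. On probability measures supported in $\mathcal D$, the objectives are bounded and $C$-Lipschitz in $W_1$. This space has a $W_1$-net of radius $c_0m^{-4/d}$ with at most $\exp(Cm^4\log m)$ elements.

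By Hoeffding's inequality and a union bound, the empirical objective is uniformly within $m^{-4/d}/2$ of $\mathcal E_m$, except with probability at most
$$2\exp\big(Cm^4\log m-c_0Tm^{-8/d}\big)\le Ce^{-m}.$$
Outside this event, every empirical barycenter has gap at most $m^{-4/d}$, and Theorem 4.1 applies. ∎
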